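# SUB-EXPONENTIAL DECAY OF DETECTION ERRORS IN TANDEMS OF BOUNDED CAPACITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Bayesian binary hypothesis testing by $n$ sensors in tandem, with i.i.d. observations whose two possible laws are equivalent. Message alphabets are unrestricted. We assume only that each run of consecutive sensors, started from any state, can convey at most $C$ nats about its own observations. We prove that the error probability decays sub-exponentially for every fixed $C$, and even for $C\le(\frac12-\delta)\log\log n$. This covers analog messages over noisy links of finite capacity, and quantum messages of fixed dimension assisted by an arbitrary finite-dimensional entangled state. The order $\log\log n$ is tight in this model: if $C-\log\log n\to\infty$, the centralized error exponent is attained.

For fixed $C$ and finite Kullback-Leibler divergences, the error probability is $\Omega(e^{-cn^{s}})$ for some $s=s(C)<1$. For messages of fixed dimension, one can take $s=1/2$ if the shared state has flat marginals, as stabilizer states do.

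*Index Terms*— Decentralized detection, tandem, error exponent, capacity, entanglement.

## 1. INTRODUCTION

Sensors $1,\dots,n$ are placed on a line, and sensor $i$ observes $X_i$. Under hypothesis $H_j$, which has prior probability $\pi_j>0$, the $X_i$ are i.i.d. with law $\mathbb P_j$. The laws $\mathbb P_0$ and $\mathbb P_1$ are assumed equivalent throughout, and $L=\log\frac{d\mathbb P_1}{d\mathbb P_0}$.

Let $Y_i$ be everything that the later sensors hold after sensor $i$ has acted, other than their observations. The systems $Y_i$ are either all classical, with values in arbitrary measurable spaces, or all quantum, of arbitrary finite dimensions. A *state* is accordingly a probability measure or a density matrix. A *strategy* consists of an initial state of $Y_0$, channels $\Gamma_i^x$ from $Y_{i-1}$ to $Y_i$, and a binary test on $Y_n$. The channel $\Gamma_i^x$ is used when $X_i=x$, and is measurable in $x$. We write $\alpha$ and $\beta$ for the error probabilities under $H_0$ and $H_1$.

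**Definition.** A strategy has *capacity at most $C$* if the following holds for every segment of sensors $s+1,\dots,t$ and every state $\tau$ of $Y_s$. Encode a finite-valued random variable $U$, possibly at random, into $(x_{s+1},\dots,x_t)$, and run the segment from $\tau$ on these inputs. Then every finite-valued measurement $V$ of $Y_t$ satisfies $I(U;V)\le C$.

Let $P_e^*(n,C)$ be the infimum of $\pi_0\alpha+\pi_1\beta$ over such strategies.

Domination gives a convenient sufficient condition. If all outputs of a segment started from $\tau$ are bounded by one measure or positive matrix of total mass $k$, then $\mathbb P(V=v\mid U)\le kq(v)$ for a distribution $q$. Hence $I(U;V)\le\log k$. The definition includes the following networks.

- **(a)** Messages take $k$ values. Here $C=\log k$.
- **(b)** Messages are arbitrary, each crosses a noisy link of Shannon capacity at most $C$, and $Y_i$ is the link output.
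- **(c)** The sensors share any quantum state on registers $S_1,\dots,S_n$, independent of the hypothesis and observations. Sensor $i$ acts on $S_i$ and the incoming message to produce a quantum message $M_i$ of dimension $d\ge2$. Here $Y_i=M_iS_{i+1}\cdots S_n$, with $M_0$ trivial, and $C=2\log d$.

The value of $C$ in (c) is standard (cf. [12]). All outputs $\rho$ of a segment have the same marginal $\omega$ on the untouched registers. Averaging $\rho$ over the $d^2$ generalized Pauli conjugations of the message gives $d^{-1}I\otimes\omega$. Thus $\rho\le d\,I\otimes\omega$, a matrix of trace $d^2$.

Conditions for the error to vanish in a long tandem were found in [2–4]; see [5] for a survey of inference with finite memory. The closest work is that of Tay, Tsitsiklis and Win [1]. For one-bit messages, they proved sub-exponential decay, and noted that equivalence of the laws cannot be dropped. Under finite Kullback-Leibler (KL) divergences, they obtained the bound $\Omega(e^{-cn^s})$ for every $s>1/2$. They conjectured sub-exponential decay in case (a).

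Wang [6] proved a square-root law for a worst-case relative of (a), deterministic approximate counting, by a potential argument that counts memory states. Information measures conditioned on an earlier memory state appear in the streaming bounds of [7]. Information constraints on individual sensors, with all messages reaching a fusion center, are treated in [8].

Counting states does not settle (b) or (c), because $Y_i$ can be arbitrarily large. Entanglement also cannot be removed by conditioning, as shared randomness can, and it saves a factor of order $\log n$ in a related $n$-party counting problem [10]. General non-signalling correlations would even defeat the conclusion (cf. [11]). They can supply the sensors with random bits whose parity is the centralized decision, and one-bit messages can collect that parity.

Our main result is that, for any $\delta>0$,

$$C_n\le\left(\tfrac12-\delta\right)\log\log n\quad\Longrightarrow\quad\lim_{n\to\infty}\frac1n\log P_e^*(n,C_n)=0.$$

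It contains (a), (b) and (c), and does not depend on the size of the systems $Y_i$.

Section 2 proves this result. Section 3 gives rates under finite KL divergences. Section 4 shows that the order $\log\log n$ cannot be improved, and Section 5 discusses what remains open.

## 2. SUB-EXPONENTIAL DECAY

We feed the network hybrid observations, of which at most $z$ are drawn from $\mathbb P_0$ and the rest from $\mathbb P_1$. When $L$ is bounded, the output is dominated by $e^{O(z)}$ times the output under $H_1$. We seek hybrids whose output is also essentially dominated by $e^a$ times the output under $H_0$. Concatenating $m$ hybrids multiplies the product $az$ by $m^2$. The capacity constraint will let us save a fixed fraction of this product at every scale.

We treat the classical and quantum cases together. For a positive matrix or finite measure $\rho$, let $|\rho|$ be its trace or mass, and let $\rho(T)$ be its value on a test $0\le T\le1$. Put $\|\phi\|^2=|\phi\phi^*|$. In the classical case, identify measures with densities relative to a common dominating measure. Products are then pointwise, and projections are indicators.

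For $\theta>0$, define

$$Q_\theta(\rho\|\sigma)=\inf\Big\{\sum_j r_j^{1+\theta}|\tau_j|\ :\ \rho\le\sum_j r_j\tau_j,\ \ \sum_j\tau_j\le\sigma\Big\},\tag{1}$$

where the infimum is over finite families of numbers $r_j>0$ and positive elements $\tau_j$. This plays the role of $\int(d\rho/d\sigma)^{\theta}\,d\rho$. It is modelled on Matsumoto's reverse tests [13] and the divergence of Fawzi and Fawzi [14]. Part (iv) below is a form of Douglas's lemma [15].

**Lemma 1.**

*(i) $Q_\theta(\rho\|\sigma)$ is nondecreasing in $\rho$, nonincreasing in $\sigma$, and subadditive in the pair $(\rho,\sigma)$. For $b,c>0$, $Q_\theta(b\rho\|c\sigma)=b^{1+\theta}c^{-\theta}Q_\theta(\rho\|\sigma)$. In particular, $Q_\theta$ is convex in $\rho$.*

*(ii) If $\rho\le e^a\sigma$, then $Q_\theta(\rho\|\sigma)\le e^{\theta a}|\rho|$.*

*(iii) If $Q_\Theta(\rho\|\sigma)\le e^{\Theta a}$, $0<\theta\le\Theta$ and $y\ge0$, then $\rho\le e^{a+y}\sigma+\eta$ for some $\eta\ge0$ with*
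$$|\eta|\le2e^{-\Theta y},\qquad Q_\theta(\eta\|\sigma)\le2e^{\theta(a+y)-\Theta y}.$$

*(iv) If $\phi\phi^*\le\mu+\eta$ with $\mu,\eta\ge0$, then $\phi=f+g$ with $ff^*\le\mu$ and $gg^*\le\eta$.*

*Proof.* Monotonicity is immediate. The rest of (i) follows by joining or rescaling feasible families. For (ii), use the single pair $(e^a,e^{-a}\rho)$.

For (iii), take a feasible family of value at most $2e^{\Theta a}$. Let $\eta$ be the sum of $r_j\tau_j$ over the indices with $r_j>e^{a+y}$. For these indices, $r_j^{1+t}\le e^{(t-\Theta)(a+y)}r_j^{1+\Theta}$ whenever $t\le\Theta$. Use this with $t=0$ and $t=\theta$.

For (iv), take $f=\mu(\mu+\eta)^{-1}\phi$ and $g=\eta(\mu+\eta)^{-1}\phi$, with inverses taken on the support. Then $ff^*\le\mu(\mu+\eta)^{-1}\mu\le\mu$, and likewise for $g$. □

Given $C$, set

$$K=\max\{K_0,\lceil e^{C+2}\rceil\},\qquad p=1/\log K,$$

where $K_0$ is a sufficiently large absolute constant. By Fano's inequality, a segment can convey one of $K$ equally likely indices with success probability at most

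$$(C+\log2)/\log K\le1-p.\tag{2}$$

The next lemma says that $K$ well-separated bounds on $Q$ cannot all be nearly attained, since the index could then be decoded.

**Lemma 2.** *Let $\sigma,\rho_1,\dots,\rho_K$ be states. Suppose that no measurement recovers a uniformly chosen $i$ from $\rho_i$ with probability above $1-p$. Let $\theta>0$, and suppose that*

$$a_i-a_{i+1}\ge\frac2{p\theta},\qquad Q_{\Theta_i}(\rho_i\|\sigma)\le e^{\Theta_ia_i},\qquad K^2\theta\le\Theta_i\le1.$$

*Then*
$$\frac1K\sum_{i=1}^Ke^{-\theta a_i}Q_\theta(\rho_i\|\sigma)\le e^{-p/2}.$$

*Proof.* Below, $o(p)$ denotes a quantity bounded by a function of $K$ alone that is $o(1/\log K)$ as $K\to\infty$. Note that $\theta\le K^{-2}$.

Put $b_i=a_i-1/(p\theta)$ and $c_i=a_i+1/(K\theta)$. Lemma 1(iii) gives

$$\rho_i\le e^{c_i}\sigma+\eta_i,\qquad|\eta_i|\le2e^{-K},\qquad Q_\theta(\eta_i\|\sigma)\le2e^{\theta c_i-K}.\tag{3}$$

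Let $\xi_i$ be the positive part of $\rho_i-e^{b_i}\sigma$, and let $T_i$ be the projection onto its support. Since $|\xi_i|=\rho_i(T_i)-e^{b_i}\sigma(T_i)\ge0$,

$$\rho_i\le e^{b_i}\sigma+\xi_i,\qquad|\xi_i|\le\rho_i(T_i),\qquad\sigma(T_i)\le e^{-b_i}.\tag{4}$$

For $l<i$ we have $b_l-c_i\ge(\log K-1/K)/\theta\ge K$. Hence $\rho_i(T_l)\le3e^{-K}$.

We decode sequentially, as in [16]: measure $T_1,T_2,\dots$ in turn and report the first that accepts. Let $s_i$ be the success probability on $\rho_i$, so that $\frac1K\sum_i s_i\le1-p$. With $\phi=\rho_i^{1/2}$, telescoping gives

$$\sqrt{s_i}=\|T_i(1-T_{i-1})\cdots(1-T_1)\phi\|\ge\|T_i\phi\|-\sum_{l<i}\|T_l\phi\|.$$

Consequently,

$$|\xi_i|^{1/2}\le\sqrt{s_i}+K\sqrt{3e^{-K}}.\tag{5}$$

Apply Lemma 1(iv) to (4) and to (3). This gives $\phi=f+g=f'+g'$, where

$$ff^*\le e^{b_i}\sigma,\qquad gg^*\le\xi_i,\qquad f'f'^*\le e^{c_i}\sigma,\qquad g'g'^*\le\eta_i.$$

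Let $v=f'-f=g-g'$. The first expression shows that $vv^*\le4e^{c_i}\sigma$. The second, with (3) and (5), shows that $\|v\|^2\le s_i+o(p)$. Also $\|f\|\le\|\phi\|+\|g\|\le2$. Since $\phi=f+v+g'$, the Cauchy–Schwarz inequality yields

$$\rho_i\le p^{-2}ff^*+(1-2p^2)^{-1}vv^*+p^{-2}\eta_i.$$

Split $\sigma$ in the proportions $p^2$, $1-2p^2$, $p^2$. By Lemma 1(i)–(ii), (3), and $1+2\theta\le3$,

$$\begin{aligned}e^{-\theta a_i}Q_\theta(\rho_i\|\sigma)&\le\frac{4}{p^6K}+\frac{4^\theta e^{1/K}}{(1-2p^2)^3}\big(s_i+o(p)\big)+\frac{2e^{1/K-K}}{p^6}\\&=s_i+o(p).\end{aligned}$$

The average over $i$ is at most $1-p+o(p)$, which is at most $e^{-p/2}$ for $K\ge K_0$. □

We now iterate the lemma over scales. Set

$$m=K^3,\qquad h=\frac{p^2}{4K^2},\qquad\kappa=\frac{p^2h}{16}=\frac{h^2K^2}4,\qquad D=\frac{2m(1-2\kappa)}{ph}.$$

Enlarging $K_0$ if necessary, we have

$$(m+1)^K\le e^{mp/4},\qquad m(1-2\kappa)\ge2K^2,\qquad2\le D\le K^6.\tag{6}$$

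For a segment of length $\ell$ and a word $u\in\{0,1\}^\ell$, let $W^u$ be the channel of the segment when its observations are independent with laws $\mathbb P_{u_1},\dots,\mathbb P_{u_\ell}$. For a distribution $\nu$ on words, let $W^\nu$ be the corresponding mixture. Write $W^0$ for the channel of the all-zero word.

**Lemma 3.** *Suppose that $|L|\le B$, where $B\ge1$, and that the strategy has capacity at most $C$. Let $A_r=2DB(1-\kappa)^rm^{2r}$. For every integer $r\ge0$ and every $a>0$, there is a distribution $\nu$ on words of length $m^r$ with at most $A_r/a$ zeros such that*

$$Q_{D/a}(W^\nu\tau\|W^0\tau)\le e^D$$

*for every segment of length $m^r$ and every input state $\tau$.*

*Proof.* If $a\le A_r/m^r$, the all-zero word is allowed, and Lemma 1(ii) gives the claim. If $r=0$ and $a>A_0$, use the word $1$. Then $W^1\tau\le e^BW^0\tau$ and $B\le a$, so Lemma 1(ii) applies again.

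Assume the claim for $r$, and consider a target $a'>A_{r+1}/m^{r+1}$ at level $r+1$. Put

$$a=\frac{a'}{m(1-2\kappa)},\qquad\theta=\frac D{a'}=\frac2{pha},\qquad a_i=a(1+hj_i),$$

where $j_i=\frac{K+1}2-i$ for $i=1,\dots,K$. Then $a\ge A_r/m^r\ge2D$, $a/2\le a_i\le2a$, and $a_i-a_{i+1}=2/(p\theta)$. By (6), the numbers $\Theta_i=D/a_i$ lie in $[K^2\theta,1]$.

Let $\nu_i$ be the level-$r$ distribution for the target $a_i$. Drawing a word from $\nu_i$, and then drawing the observations, is a randomized encoding of $i$. By (2) and Lemma 2, every segment of length $m^r$ and every state $\tau$ satisfy

$$\frac1K\sum_ie^{-\theta a_i}Q_\theta(W^{\nu_i}\tau\|W^0\tau)\le e^{-p/2}.\tag{7}$$

This extends to unequal input states. If $(r_j,\tau_j)$ is feasible in (1) for $(\rho,\sigma)$, Lemma 1(i) gives

$$Q_\theta(W^{\nu_i}\rho\|W^0\sigma)\le\sum_jr_j^{1+\theta}Q_\theta(W^{\nu_i}\tau_j\|W^0\tau_j).$$

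Apply (7) to each nonzero $\tau_j$ after normalizing it, and take the infimum over families. We obtain

$$\frac1K\sum_ie^{-\theta a_i}Q_\theta(W^{\nu_i}\rho\|W^0\sigma)\le e^{-p/2}Q_\theta(\rho\|\sigma).\tag{8}$$

Divide a segment of length $m^{r+1}$ into $m$ equal blocks. Choose $I_1,\dots,I_m$ independently and uniformly from $\{1,\dots,K\}$, and let $\nu_I=\nu_{I_1}\times\cdots\times\nu_{I_m}$. Starting from $Q_\theta(\tau\|\tau)\le1$, we apply (8) once per block to get

$$\mathbb E\Big[e^{-\theta(a_{I_1}+\cdots+a_{I_m})}Q_\theta(W^{\nu_I}\tau\|W^0\tau)\Big]\le e^{-mp/2}.$$

Consider the event that every index occurs exactly $m/K$ times. This is the most likely of at most $(m+1)^K$ count vectors, so its probability is at least $e^{-mp/4}$ by (6). On this event, $a_{I_1}+\cdots+a_{I_m}=ma$. Let $\nu$ be the average of $\nu_I$ conditioned on the event. By convexity,

$$Q_\theta(W^\nu\tau\|W^0\tau)\le e^{\theta ma-mp/4}=e^D.$$

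It remains to count zeros. Pairing $j_i$ with $-j_i$, and using $h^2j_i^2\le\kappa$, we find that a word drawn from $\nu$ has at most

$$\frac mK\sum_i\frac{A_r}{a_i}=\frac{mA_r}{Ka}\sum_i\frac1{1-h^2j_i^2}\le\frac{m^2A_r}{a'}\cdot\frac{1-2\kappa}{1-\kappa}\le\frac{A_{r+1}}{a'}$$

zeros. □

**Proposition 1.** *Suppose that $|L|\le B$, where $B\ge1$. Every strategy of capacity at most $C$ satisfies*

$$\alpha+\beta\ge\tfrac12\exp\big(-2BK^6n^{1-\epsilon}\big),\qquad\epsilon=\frac1{384K^2(\log K)^5}.$$

*Proof.* Append sensors that apply the identity channel until the length is $N=m^r\in[n,mn)$. This changes neither the errors nor the capacity bound. Let $\sigma_j$ be the final state under $H_j$, and let $T$ be the test that decides $H_1$.

Take $\nu$ from Lemma 3 with $a=\sqrt{BA_r/2}$, and let $\rho$ be the final state under $\nu$. Since $\mathbb P_0\le e^B\mathbb P_1$, we have $\rho\le e^{BA_r/a}\sigma_1=e^{2a}\sigma_1$. Lemma 1(iii), with $\Theta=D/a$ and $y=a$, gives $\rho\le e^{2a}\sigma_0+\eta$, where $|\eta|\le2e^{-D}\le1/2$. Therefore

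$$1=\rho(T)+\rho(1-T)\le e^{2a}(\alpha+\beta)+\tfrac12.$$

Finally, $\epsilon=\kappa/(2\log m)$, so

$$2a=2B\sqrt D\,(1-\kappa)^{r/2}N\le2BK^3N^{1-\epsilon}\le2BK^6n^{1-\epsilon}.\qquad\square$$

Truncation now gives the main result.

**Proposition 2.** *Let $\mathbb P_0$ and $\mathbb P_1$ be any equivalent laws, and let $0<\delta<1/2$. If $0\le C_n\le(\frac12-\delta)\log\log n$ for all large $n$, then*

$$\lim_{n\to\infty}\frac1n\log P_e^*(n,C_n)=0.$$

*In particular, this holds for every fixed capacity.*

*Proof.* Let $q(b)=\max_j\mathbb P_j(|L|>b)$. By equivalence, $q(b)\to0$ as $b\to\infty$. Take $b>0$ with $q(b)\le1/2$, and let $\tilde{\mathbb P}_j$ be $\mathbb P_j$ conditioned on $|L|\le b$. The log-likelihood ratio of the new pair is at most $b+1$ in absolute value, and $\mathbb P_j\ge e^{-2q(b)}\tilde{\mathbb P}_j$.

The capacity of a strategy does not depend on the observation laws. Applying Proposition 1 to the new pair therefore gives, for the original errors,

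$$\alpha+\beta\ge\tfrac12\exp\big(-2nq(b)-2(b+1)K^6n^{1-\epsilon}\big).\tag{9}$$

Here $K=O((\log n)^{1/2-\delta})$, so $\epsilon\log n=\Omega\big((\log n)^{2\delta}/(\log\log n)^5\big)$ and $K^6n^{-\epsilon}\to0$. It follows that $\liminf_n\frac1n\log P_e^*(n,C_n)\ge-2q(b)$. Let $b\to\infty$. □

Proposition 1 uses only the bound (2) for random words and the fact that each sensor's two averaged channels are within a factor $e^B$ of each other. In network (c), it therefore also applies when the observations are copies of one of two finite-dimensional density matrices with equal supports. By contrast, one qubit suffices to discriminate optimally between copies of two pure states [9].

## 3. RATE OF DECAY

In this section both KL divergences are finite. Write

$$J=\mathbb E_1[L]-\mathbb E_0[L]<\infty,\qquad\gamma=\mathbb E_0[\min(1,e^L)]>0.$$

In network (c), call the shared state *flat* if, for each $i=0,\dots,n$, its marginal $\omega_i$ on $S_{i+1}\cdots S_n$ is proportional to a projection. All stabilizer states are flat. Examples include any collection of EPR pairs and GHZ states, distributed among the sensors in any way.

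**Proposition 3.** *Suppose that $J<\infty$.*

*(i) For fixed $C$, we have $P_e^*(n,C)=\Omega\big(e^{-cn^{1-\epsilon/2}}\big)$ for some $c>0$, with $\epsilon$ as in Proposition 1.*

*(ii) In network (c) with a flat shared state, every strategy satisfies*

$$\alpha+\beta\ge\tfrac12\exp\big(-d\sqrt{nJ/\gamma}\big).$$

*Proof.* (i) Finite divergences imply $\mathbb E_j|L|<\infty$, so $q(b)=O(1/b)$. Take $b=n^{\epsilon/2}$ in (9).

(ii) We use an analytic, matrix-valued counterpart of Wang's potential [6]. For $u\in\mathbb R$ and positive matrices $\rho,\sigma$, let $h_u(\rho,\sigma)$ be their weighted harmonic mean. By [17], it is the positive matrix satisfying

$$\langle v,h_u(\rho,\sigma)v\rangle=(1+e^u)\min_{v_0+v_1=v}\big\{\langle v_0,\rho v_0\rangle+e^{-u}\langle v_1,\sigma v_1\rangle\big\}.$$

For scalars, $h_u(a,b)=(1+e^u)ab/(e^ua+b)$. The variational formula shows that $h_u$ is superadditive under sums and integrals, and that $h_u(aG,bG)=h_u(a,b)G$ for $G\ge0$.

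*One observation.* Define $\psi(u)=-\log\mathbb E_0[h_u(1,e^L)]$. With $t=e^u/(1+e^u)$, we have

$$1-t+tr-h_u(1,r)=\frac{t(1-t)(r-1)^2}{t+(1-t)r}\ge0.$$

The integral of this expression over $u$ is $(r-1)\log r$. Setting $r=e^L$ and taking expectations gives $\psi\ge0$ and $\int(1-e^{-\psi})\,du=J$. Since $e^{-\psi}\ge\gamma$ and $\psi\le e^\psi-1$,

$$\int\psi(u)\,du\le J/\gamma.\tag{10}$$

*The potential.* Let $\sigma_0,\sigma_1$ be the states of $Y_i$ under the two hypotheses. Let $\mathcal H_i$ be the support of $\omega_i$, and let $N_i$ be its dimension. The two states have the same support, by equivalence, and it lies in $M_i\otimes\mathcal H_i$. Diagonalizing $\sigma_0^{-1/2}\sigma_1\sigma_0^{-1/2}$ on that support gives

$$\sigma_0=\sum_l\phi_l\phi_l^*,\qquad\sigma_1=\sum_le^{\lambda_l}\phi_l\phi_l^*,$$

with at most $dN_i$ linearly independent vectors $\phi_l$. The matrices $G_l=\mathrm{Tr}_{M_i}\phi_l\phi_l^*$ have rank at most $d$ and sum to $\omega_i$. By linear independence, the minimization defining $h_u$ separates over $l$. Hence

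$$R_i(u):=\mathrm{Tr}_{M_i}h_u(\sigma_0,\sigma_1)=\sum_lh_u(1,e^{\lambda_l})G_l,$$

which is positive definite on $\mathcal H_i$. Taking determinants on that space, set

$$F_i(u)=-N_i^{-1}\log\det\big(N_iR_i(u)\big).$$

Flatness gives $F_0=0$.

*One step.* Under $H_j$, the state of $Y_{i+1}$ is $\sum_l\mathbb E_0\big[e^{j(\lambda_l+L)}\Gamma_{i+1}^X(\phi_l\phi_l^*)\big]$. Tracing out the new message from $\Gamma_{i+1}^x(\phi_l\phi_l^*)$ leaves $\mathrm{Tr}_{S_{i+1}}G_l$, whatever $x$ is. Superadditivity and the identity $h_u(1,e^{\lambda+L})=h_u(1,e^\lambda)h_{u-\lambda}(1,e^L)$ therefore give

$$R_{i+1}(u)\ge\mathrm{Tr}_{S_{i+1}}R',\qquad R'=\sum_le^{-\psi(u-\lambda_l)}h_u(1,e^{\lambda_l})G_l.$$

For $Z\ge0$, the polynomial $c\mapsto\det(Z+cG_l)$ has nonnegative coefficients and degree at most $d$. Changing the coefficients of the $G_l$ one at a time, we obtain

$$\log\det R'\ge\log\det R_i(u)-d\sum_l\psi(u-\lambda_l).$$

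By flatness, the positive map $\Psi=(N_{i+1}/N_i)\mathrm{Tr}_{S_{i+1}}$ sends the identity on $\mathcal H_i$ to the identity on $\mathcal H_{i+1}$. It also preserves the normalized trace. So each eigenvalue of $\Psi(Z)$ is a convex combination of the eigenvalues of $Z$, and each eigenvalue of $Z$ receives average weight $1/N_i$. By concavity of the logarithm, $\Psi$ cannot decrease the normalized log-determinant. Since $N_{i+1}R_{i+1}(u)\ge\Psi(N_iR')$,

$$F_{i+1}(u)\le F_i(u)+\frac d{N_i}\sum_l\psi(u-\lambda_l).\tag{11}$$

*The last sensor.* Absorb the final test into sensor $n$, so that $M_n$ is the decision. Then $N_n=1$ and

$$R_n(u)=h_u(1-\alpha,\beta)+h_u(\alpha,1-\beta)\le\min\{1,\,2e^{|u|}(\alpha+\beta)\}.$$

Let $E=-\log(2(\alpha+\beta))$. We may assume $E>0$. Then $F_n(u)\ge\max\{0,E-|u|\}$, and (10)–(11) give

$$E^2\le\int F_n(u)\,du\le nd^2J/\gamma.\qquad\square$$

## 4. TIGHTNESS

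Every strategy is a randomized test of $X_1,\dots,X_n$. By Chernoff's theorem [18], the best Bayesian error exponent of such tests is

$$\mathcal E=-\log\min_{0\le s\le1}\mathbb E_0[e^{sL}].$$

We show that capacity slightly above $\log\log n$ already attains it. The strategy passes a real-valued running sum, to which the sensors add noise at dyadic scales. Dyadically organized noise is also used in private counting [19].

**Proposition 4.** *If $C_n-\log\log n\to\infty$, then $\lim_n\frac1n\log P_e^*(n,C_n)=-\mathcal E$. Classical strategies suffice.*

*Proof.* Fix $b,\delta>0$, and let $\tilde L$ be $L$ clipped to $[-b,b]$. Let $\chi(i)$ be the largest power of two dividing $i$, and put $w_i=\delta\chi(i)/(1+\log_2n)$. Then $\sum_{i\le n}w_i\le\delta n$. Take independent $Z_i$ uniform on $[-w_i,w_i]$, and set

$$Y_0=0,\qquad Y_i=Y_{i-1}+\tilde L(X_i)+Z_i.$$

Decide $H_1$ if $Y_n>0$.

A segment of length $\ell$ contains an index $i$ with $\chi(i)>\ell/2$. Whatever its inputs are, its clipped observations have a sum $\Sigma\in[-b\ell,b\ell]$. The law of $\Sigma+Z_i$ is thus dominated by the measure with density $1/(2w_i)$ on $[-b\ell-w_i,b\ell+w_i]$, whose mass is $1+b\ell/w_i$. Convolving with the incoming state and the other noise terms preserves the domination and the mass. The capacity is therefore at most

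$$\log\big(1+2b(1+\log_2n)/\delta\big)=\log\log n+O(1),$$

which is below $C_n$ for large $n$.

The total noise never exceeds $\delta n$ in absolute value. For $s\in[0,1]$, Markov's inequality gives

$$\alpha\le e^{\delta n}\big(\mathbb E_0[e^{s\tilde L}]\big)^n,\qquad\beta\le e^{\delta n}\big(\mathbb E_1[e^{-(1-s)\tilde L}]\big)^n.$$

The integrands are bounded by $1+e^L$ and $1+e^{-L}$, respectively. By dominated convergence, both expectations tend to $\mathbb E_0[e^{sL}]$ as $b\to\infty$. Choose the minimizing $s$, and let $n\to\infty$, $b\to\infty$ and $\delta\to0$, in that order. □

The power $1/2$ in Proposition 3(ii) is also the best possible when only $J<\infty$ is assumed. For integers $x\ge1$, let $\mathbb P_1(x)=cx^{-2-\delta}$ and $\mathbb P_0(x)=e^{-x}\mathbb P_1(x)$, with $c>0$ small and the remaining masses at $0$. Then $J<\infty$. Following the type of rule used in [1, 3], decide $H_1$ if some $X_i\ge y=n^{1/(2+\delta)}$. This needs one-bit messages, and gives $\alpha\le ne^{-y}$ and $\beta\le e^{-c'y}$ for some $c'>0$. Here $\delta>0$ is arbitrary.

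## 5. CONCLUSION

Sub-exponential decay in a tandem follows from a bound on the information that segments of sensors can convey, whatever the size or physical nature of the systems they pass on. For distinct equivalent laws, the segment capacity needed for a positive error exponent has order $\log\log n$.

Two gaps remain. First, Propositions 2 and 4 place the leading constant between $1/2$ and $1$, and we have not determined it. The construction in Proposition 4 concerns segment capacity, and does not show that links of capacity about $\log\log n$ suffice in network (b). Second, for shared states that are not flat, we obtain only the rate in Proposition 3(i), and we do not know whether the square-root bound holds. The sharper bounds of [1] for one-bit classical messages, under stronger moment conditions, are not superseded by our results.

## 6. REFERENCES

[1] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, "On the subexponential decay of detection error probabilities in long tandems," *IEEE Trans. Inform. Theory*, vol. 54, no. 10, 2008, and its conference version.

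[2] T. M. Cover, "Hypothesis testing with finite statistics," *Ann. Math. Statist.*, vol. 40, pp. 828–835, 1969.

[3] J. D. Papastavrou and M. Athans, "Distributed detection by a large team of sensors in tandem," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 28, pp. 639–653, 1992.

[4] J. Koplowitz, "Necessary and sufficient memory size for m-hypothesis testing," *IEEE Trans. Inform. Theory*, vol. 21, pp. 44–46, 1975.

[5] T. Berg, O. Ordentlich, and O. Shayevitz, "Statistical inference with limited memory: A survey," arXiv:2312.15225.

[6] Y. Wang, "Tight streaming lower bounds for deterministic approximate counting," arXiv:2406.12149.

[7] M. Braverman, S. Garg, and D. P. Woodruff, "The coin problem with applications to data streams," *Proc. FOCS*, 2020.

[8] H. Kazemi, A. Pensia, and V. Jog, "The sample complexity of distributed simple binary hypothesis testing under information constraints," arXiv:2506.13686.

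[9] R. Blume-Kohout, S. Croke, and M. Zwolak, "Ideal state discrimination with an O(1)-qubit quantum computer," arXiv:1201.6625.

[10] H. Buhrman, W. van Dam, P. Høyer, and A. Tapp, "Multiparty quantum communication complexity," *Phys. Rev. A*, vol. 60, 1999.

[11] W. van Dam, "Implausible consequences of superstrong nonlocality," *Natural Computing*, vol. 12, 2013.

[12] A. Nayak and J. Salzman, "Limits on the ability of quantum states to convey classical messages," *J. ACM*, vol. 53, 2006.

[13] K. Matsumoto, "A new quantum version of f-divergence," arXiv:1311.4722.

[14] H. Fawzi and O. Fawzi, "Defining quantum divergences via convex optimization," arXiv:2007.12576.

[15] R. G. Douglas, "On majorization, factorization, and range inclusion of operators on Hilbert space," *Proc. Amer. Math. Soc.*, vol. 17, 1966.

[16] V. Giovannetti, S. Lloyd, and L. Maccone, "Achieving the Holevo bound via sequential measurements," *Phys. Rev. A*, vol. 85, 2012.

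[17] W. N. Anderson and G. E. Trapp, "Shorted operators II," *SIAM J. Appl. Math.*, vol. 28, 1975.

[18] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, 1952.

[19] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," *Proc. STOC*, 2010.
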